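\documentclass{article}
\usepackage{fullpage, amsmath, amsthm, amssymb}

\newcommand{\Dist}{\mathcal{D}}
\newcommand{\Xs}{\mathcal{X}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Hyp}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Vecs}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rS}{\mathbf{S}}
\newcommand{\rx}{\mathbf{x}}
\newcommand{\rs}{\mathbf{s}}
\newcommand{\rI}{\mathbf{I}}
\newcommand{\rB}{\mathbf{B}}
\newcommand{\rW}{\mathbf{W}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Short Proof that Bagging is an Optimal PAC Learner}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Larsen (2023) proved that Breiman's bagging, applied to any empirical risk minimizer, has optimal sample complexity for PAC learning in the realizable setting. His proof finds copies of Hanneke's recursive sub-sampling scheme among the bootstrap samples. Shorter arguments have since appeared for related learners, which either train on disjoint blocks of the data or add a vote over prefixes of the data.

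We give a short proof of Larsen's theorem for bagging itself, with the same range of parameters. The main observation is that once the number of distinct samples in a bootstrap sample is fixed, the bagged vote is exactly the average of its leave-one-out versions. Convexity then turns a leave-one-out bound into a high probability bound in a few lines. The only fact we use from learning theory is the Sauer--Shelah lemma.
\end{abstract}

\section{Introduction}
\label{sec:intro}
In realizable PAC learning (Valiant~\cite{valiant}), a learner knows a class $\Hyp$ of functions from a domain $\Xs$ to $\{-1,1\}$ and tries to approximate an unknown \emph{concept} $c \in \Hyp$. Let $\Dist$ be an unknown distribution on $\Xs$, and write $\Dist_c$ for the law of $(\rx,c(\rx))$ when $\rx \sim \Dist$. Given a training set $\rS \sim \Dist_c^m$, the learner should, with probability $1-\delta$, produce a hypothesis that disagrees with $c$ on a set of $\Dist$-measure at most $\eps$.

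If $\Hyp$ is a non-trivial class of VC-dimension $d$, this takes $\Omega(\eps^{-1}(d+\ln(1/\delta)))$ samples~\cite{blumer,ehrenfeucht}. \emph{Empirical risk minimization} (ERM), which returns any member of $\Hyp$ consistent with the data, is within a factor $O(\ln(1/\eps))$ of this bound~\cite{blumer}. Hanneke~\cite{hanneke}, building on Simon~\cite{simon}, removed the extra factor by taking a majority vote of ERMs trained on recursively designed sub-samples.

Larsen~\cite{larsen} then showed that random sub-samples do just as well. In Breiman's \emph{bagging}~\cite{breiman}, one forms $t$ independent \emph{bootstrap samples}, each made of $n$ uniform draws with replacement from $\rS$. One runs ERM on each of them and predicts by majority vote. Larsen's theorem says that this is optimal whenever $0.02m \le n \le m$ and $t \ge 18\ln(2m/\delta)$. Its proof contains a strengthened version of Hanneke's analysis, together with a combinatorial reduction to it.

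Several other optimal learners now have shorter analyses. Rawal and Zhivotovskiy~\cite{rz} settled a conjecture from~\cite{maj3} by proving that the majority of three ERMs trained on \emph{independent} blocks is optimal. Montasser~\cite{montasser}, Hanneke and Shaeiri~\cite{hs}, and Altabaa, Lafferty and Montasser~\cite{alm} study forms of bagging through their leave-one-out error. To obtain high probability bounds, these three works change the algorithm so that it also votes over \emph{prefixes} of the training set, following Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy~\cite{acsz}. Their guarantees therefore do not include Larsen's theorem.

\paragraph{Our Contribution.}
We show that the leave-one-out approach works for bagging as it stands, with no vote over prefixes. This gives a short and self-contained proof of Larsen's theorem, in the following explicit form. Here $\Loss_\Dist(f)$ is the probability over $\rx\sim\Dist$ that the vote $f$ is wrong or tied on $\rx$.

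\begin{theorem}
\label{thm:main}
Let $\Hyp$ be a concept class of VC-dimension $d$ on $\Xs$, let $c \in \Hyp$, let $\Dist$ be a distribution on $\Xs$ and let $0<\delta<1$. Suppose $0.02m \le n \le m$ and $t \ge 18\ln(2m/\delta)$. For any ERM, with probability at least $1-\delta$ over $\rS \sim \Dist_c^m$ and the $t$ bootstrap samples of size $n$, the vote $f$ returned by bagging has
\[
\Loss_\Dist(f) \le \frac{3\cdot 10^6\, d + 200\ln(1/\delta)}{m}.
\]
\end{theorem}

In particular, $\Loss_\Dist(f) \le a(d+\ln(1/\delta))/m$ for $a = 3 \cdot 10^6$, which is the main theorem of~\cite{larsen}. Section~\ref{sec:overview} reviews the earlier arguments and outlines ours, Section~\ref{sec:proof} gives the proof, and Section~\ref{sec:conclusion} has some closing remarks.

\section{Proof overview}
\label{sec:overview}
We largely keep the notation of~\cite{larsen}, including bold letters for random variables. The VC-dimension $d$ is the largest size of a subset of $\Xs$ on which $\Hyp$ realizes all labelings. We assume $d \ge 1$, since otherwise $\Hyp=\{c\}$ and bagging never errs.

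A \emph{training set} of size $j$ is a sequence $S=((x_1,c(x_1)),\dots,(x_j,c(x_j)))$, and $S_{-i}$ is this sequence with its $i$th entry deleted. For $I \in [j]^n$, we write $S(I)$ for the sequence of entries of $S$ indexed by $I$, and $D(I) \subseteq [j]$ for the set of indices occurring in $I$. The ERM returns a hypothesis $h_{S(I)} \in \Hyp$ that agrees with $c$ on $S(I)$. It may depend on the order and multiplicities in $S(I)$, and as usual we assume it is measurable.\footnote{If the ERM uses fresh random bits in each call, include them in every probability over $\rI$. The proof is otherwise unchanged.} For $|S|=m$ and $B=(I_1,\dots,I_t) \in [m]^{n\times t}$, put
\[
f_{S,B} = \frac1t \sum_{r=1}^t h_{S(I_r)}, \qquad \Loss_\Dist(f_{S,B}) = \Pr_{\rx\sim\Dist}[f_{S,B}(\rx)c(\rx) \le 0].
\]
Bagging predicts with the sign of $f_{S,\rB}$ for a uniform $\rB$. Finally, let
\[
q_S(x) = \Pr_{\rI \sim [m]^n}[h_{S(\rI)}(x) \ne c(x)]
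\]
be the fraction of all bootstrap samples whose hypothesis errs on $x$.

\paragraph{Previous Analyses.}
Larsen first observes that the vote of $t$ hypotheses is rarely wrong where $q_S(x)<1/3$. The real task is thus to bound the measure of $\{x : q_{\rS}(x) \ge 1/3\}$. He sorts the vectors $I$ by $|D(I)|$, discards the unusual values, and covers the remaining vectors by buckets that each imitate a $19$-way version of Hanneke's recursion. An induction along the recursion tree, applying the ERM generalization bound to conditional distributions, handles one bucket. A further argument transfers the bound from the buckets to $q_{\rS}$.

Rawal and Zhivotovskiy~\cite{rz} bound all moments of the measure of the set where two independent ERMs both err. They first prove a tail bound for the probability of erring on one point conditioned on erring on a given tuple of points. They then run a recursion over the length of the tuple with a logarithmically weighted potential.

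The closest analysis to ours is that of Hanneke and Shaeiri~\cite{hs}. By a direct count with the Sauer--Shelah lemma, they show that the vote over all subsets of a training set makes $O(d)$ leave-one-out errors. Montasser~\cite{montasser} obtains such a bound for bootstrap samples from a second moment estimate of~\cite{maj3,rz}. A leave-one-out bound controls the expected error, but does not by itself give the optimal dependence on $\delta$~\cite{oig}. This is why these works invoke~\cite{acsz}, where a forward and a reverse martingale together bound the \emph{average} error of the predictors trained on the prefixes of $\rS$.

\paragraph{Bagging Analysis.}
We keep Larsen's reduction to $q_S$ and his idea of conditioning on $|D(\rI)|=s$. Let $q^s_S(x)$ be the resulting conditional error probability. Every vector with $s$ distinct entries omits the same number of indices, so double counting gives
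\[
q^s_S(x) = \frac{1}{|S|}\sum_{i} q^s_{S_{-i}}(x).
\]
To make use of this identity, we measure error by the convex loss $\ell_S(x)=\max\{q^s_S(x)-1/4,\,0\}$. It has two properties. First, $\ell_S$ is at most the average of the $\ell_{S_{-i}}$. Second, $\ell_{S_{-i}}(x_i)$ is zero for all but $O(d)$ indices $i$, by the counting argument of Hanneke and Shaeiri.

Now let $R(S)=\E_{\rx}[\ell_S(\rx)]$. The two properties imply that adding one training sample allows us to raise $\lambda$ by $1/2$ in $\E[e^{\lambda R(\rS)}]$, at the price of a factor $e^{O(d/m)}$. We start from $\lambda=0$ at $0.8m$ samples and reach $\lambda = m/10$ at $m$ samples, having paid $e^{O(d)}$ in total. Markov's inequality then gives $R(\rS)=O((d+\ln(1/\delta))/m)$.

This one-sample step is the new part of the proof. It takes the place of both the buckets and Hanneke's recursion. Its ingredients have precedents. The identity above is the reverse martingale property of U-statistics~\cite[Chapter~5]{serfling}, and bounding exponential moments of U-statistics by Jensen's inequality goes back to Hoeffding~\cite{hoeffding}. A truncated loss like ours appears in the agnostic analysis of~\cite{hs}. Inequality~\eqref{eq:fresh} below is the standard estimate behind forward martingale arguments such as the one in~\cite{acsz}.

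\section{Bagging is an optimal PAC learner}
\label{sec:proof}
Fix $\Hyp,c,\Dist,\delta,m,n,t$ as in Theorem~\ref{thm:main}. We assume $m \ge 10^5$, as the claimed bound exceeds $1$ otherwise. Besides the inequalities of Markov, Chebyshev and Jensen, we use two classical facts.
\begin{itemize}
\item \emph{Sauer--Shelah lemma}~\cite{sauer,shelah}. On any $N \ge d$ points, not necessarily distinct, $\Hyp$ realizes at most $(eN/d)^d$ labelings.
\item \emph{Hoeffding's inequality}~\cite{hoeffding}. The average of $t$ independent $\{0,1\}$-valued variables exceeds its mean by $\gamma>0$ or more with probability at most $e^{-2\gamma^2t}$.
\end{itemize}
We begin with Larsen's reduction to $q_S$ and include its proof.

\begin{lemma}
\label{lem:finite}
For every training set $S$ of size $m$, with probability at least $1-\delta/2$ over $\rB$,
\[
\Loss_\Dist(f_{S,\rB}) \le \Pr_{\rx\sim\Dist}[q_S(\rx) \ge 1/3] + 1/m.
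\]
\end{lemma}
\begin{proof}
If $q_S(x)<1/3$, then by Hoeffding's inequality, half or more of the $t$ hypotheses err on $x$ with probability at most $e^{-t/18} \le \delta/(2m)$. Hence $\Pr_{\rx}[q_S(\rx)<1/3 \wedge f_{S,\rB}(\rx)c(\rx)\le 0]$ has expectation at most $\delta/(2m)$ over $\rB$. By Markov's inequality, it exceeds $1/m$ with probability at most $\delta/2$.
\end{proof}

The rest of the section establishes the following bound.

\begin{lemma}
\label{lem:ideal}
With probability at least $1-\delta/2$ over $\rS\sim\Dist_c^m$,
\[
\Pr_{\rx\sim\Dist}[q_{\rS}(\rx) \ge 1/3] \le \frac{2\cdot 10^6\, d + 200\ln(2/\delta)}{m}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take a union bound over Lemmas~\ref{lem:finite} and~\ref{lem:ideal}, and use $1+200\ln 2 \le 10^6 d$.
\end{proof}

\subsection{Fixing the Number of Distinct Samples}
Let $\rs=|D(\rI)|$ for a uniform $\rI\in[m]^n$. Call $s \in [n]$ \emph{typical} if $0.01m \le s \le 0.7m$. Chebyshev's inequality gives the following; the calculation is in the appendix.

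\begin{lemma}
\label{lem:typical}
The probability that $\rs$ is not typical is at most $1/30$.
\end{lemma}

For $s \in [n]$ and $j \ge s$, let $\Vecs_{j,s}=\{I\in[j]^n : |D(I)|=s\}$. For a training set $S$ of size $j$, define
\[
q^s_S(x) = \Pr_{\rI\sim\Vecs_{j,s}}[h_{S(\rI)}(x)\ne c(x)],
\]
where $\rI$ is uniform in $\Vecs_{j,s}$. Note that $n$ and $s$ stay fixed when $j$ varies. Put
\[
\ell^s_S(x) = \begin{cases} \max\{q^s_S(x)-1/4,\,0\} & \text{if $s$ is typical,}\\ 0 & \text{otherwise,}\end{cases}
\qquad\quad R^s(S)=\E_{\rx\sim\Dist}[\ell^s_S(\rx)].
\]
We also fix the parameters
\[
b=\lfloor 0.8m\rfloor \qquad\text{and}\qquad \eta = 50000\,d/m.
\]

\begin{lemma}
\label{lem:moment}
For every $s\in[n]$, we have $\E_{\rS\sim\Dist_c^m}\big[e^{(m-b)R^s(\rS)/2}\big] \le e^{(m-b)\eta}$.
\end{lemma}

We first deduce Lemma~\ref{lem:ideal} from this exponential moment bound.

\begin{proof}[Proof of Lemma~\ref{lem:ideal}]
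For $|S|=m$, let $\bar R(S)=\E_{\rs}[R^{\rs}(S)]$. Conditioning on $\rs$ and using Lemma~\ref{lem:typical},
\[
q_S(x) = \E_{\rs}[q^{\rs}_S(x)] \le 1/30 + 1/4 + \E_{\rs}[\ell^{\rs}_S(x)].
\]
So $q_S(x)\ge 1/3$ forces $\E_{\rs}[\ell^{\rs}_S(x)] \ge 1/20$, and therefore $\Pr_{\rx}[q_S(\rx)\ge 1/3] \le 20\bar R(S)$.

By Jensen's inequality over $\rs$ and Lemma~\ref{lem:moment}, we have $\E_{\rS}[e^{(m-b)\bar R(\rS)/2}] \le e^{(m-b)\eta}$. Since $m-b \ge m/5$, Markov's inequality shows that with probability at least $1-\delta/2$,
\[
\bar R(\rS) \le 2\eta + \frac{2\ln(2/\delta)}{m-b} \le \frac{10^5 d + 10\ln(2/\delta)}{m}. \qedhere
\]
\end{proof}

\subsection{Adding One Sample}
Lemma~\ref{lem:moment} is trivial unless $s$ is typical. So fix a typical $s$, note that $s \le b$, and abbreviate $\ell=\ell^s$ and $R=R^s$. These are the two properties announced in Section~\ref{sec:overview}.

\begin{lemma}
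\label{lem:loo}
Every training set $S$ of size $j$ with $b<j\le m$ satisfies
\[
\textup{(A)}\quad R(S) \le \frac1j\sum_{i=1}^j R(S_{-i}), \qquad\qquad
\textup{(B)}\quad \frac1j\sum_{i=1}^j \ell_{S_{-i}}(x_i) \le \eta.
\]
\end{lemma}

We prove them in the next subsection, and first show how they give Lemma~\ref{lem:moment}.

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
For $b \le j \le m$, let $M_j=\E_{\rS\sim\Dist_c^j}[e^{(j-b)R(\rS)/2}]$. As $M_b=1$, it is enough to show that $M_j \le e^{\eta}M_{j-1}$ for $b<j\le m$.

Write $\lambda=(j-b)/2$. For every $S$ of size $j$, properties (A) and (B) give
\[
\lambda R(S) \le \eta + \frac1j\sum_{i=1}^j \big(\lambda R(S_{-i}) - \ell_{S_{-i}}(x_i)\big).
\]
By convexity of the exponential function,
\[
e^{\lambda R(S)} \le e^{\eta}\cdot\frac1j\sum_{i=1}^j e^{\lambda R(S_{-i})}\, e^{-\ell_{S_{-i}}(x_i)}.
\]
Now take expectations over $\rS\sim\Dist_c^j$. Each pair $(\rS_{-i},\rx_i)$ is distributed as a training set $\rS'\sim\Dist_c^{j-1}$ together with an independent point $\rx\sim\Dist$. Hence
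\[
M_j \le e^{\eta}\,\E_{\rS'}\Big[e^{\lambda R(\rS')}\,\E_{\rx}\big[e^{-\ell_{\rS'}(\rx)}\big]\Big].
\]
Since $e^{-y}\le 1-y/2$ for $y\in[0,1]$, every $S'$ satisfies
\begin{equation}
\label{eq:fresh}
\E_{\rx}\big[e^{-\ell_{S'}(\rx)}\big] \le 1-R(S')/2 \le e^{-R(S')/2}.
\end{equation}
Thus $M_j \le e^{\eta}\,\E_{\rS'}[e^{(\lambda-1/2)R(\rS')}] = e^{\eta}M_{j-1}$.
\end{proof}

\subsection{Leaving Out One Sample}
It remains to verify (A) and (B). The proof of (B) is the counting argument of Hanneke and Shaeiri~\cite{hs}, adapted to our sub-samples and written with Jensen's inequality.

\begin{proof}[Proof of Lemma~\ref{lem:loo}]
Since $s$ is typical and $0.8m<j\le m$, we have $1/100 \le s/j \le 7/8$. Let $\rI$ be uniform in $\Vecs_{j,s}$. By symmetry, $D(\rI)$ is a uniform $s$-element subset of $[j]$, so it omits a given index $i$ with probability $1-s/j$. The vectors omitting $i$ correspond to the members of $\Vecs_{j-1,s}$ by renumbering $[j]\setminus\{i\}$ in increasing order. Therefore, for all $i \in [j]$ and $x \in \Xs$,
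\begin{equation}
\label{eq:omit}
\Pr_{\rI}[h_{S(\rI)}(x)\ne c(x) \wedge i\notin D(\rI)] = (1-s/j)\, q^s_{S_{-i}}(x).
\end{equation}

\emph{Property (A).} Sum~\eqref{eq:omit} over $i$. Every vector omits exactly $j-s$ indices, so the left hand sides add up to $(j-s)q^s_S(x)$. Dividing by $j-s$ gives $q^s_S(x)=\frac1j\sum_i q^s_{S_{-i}}(x)$. Since $y\mapsto\max\{y-1/4,0\}$ is convex, $\ell_S(x) \le \frac1j\sum_i \ell_{S_{-i}}(x)$. Taking the expectation over $\rx \sim \Dist$ gives (A).

\emph{Property (B).} Let $H=\{i\in[j] : q^s_{S_{-i}}(x_i)>1/4\}$. Only indices in $H$ contribute to the sum in (B), and each contributes at most $1$. As $j>0.8m$, it suffices to show $|H|\le 40000\,d$, and we may assume $|H|\ge d$. Consider the random set
\[
\rW=\{i\in H : h_{S(\rI)}(x_i)\ne c(x_i)\}.
\]
By~\eqref{eq:omit} with $x=x_i$, each $i\in H$ lies in $\rW$ with probability at least $(1/8)(1/4)$. Thus $\E[|\rW|]\ge |H|/32$.

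On the other hand, $h_{S(\rI)}$ is correct on the samples it is trained on, so $\rW$ is disjoint from $D(\rI)$. Every fixed $W\subseteq H$ therefore has
\[
\Pr[\rW=W] \le \Pr[W\cap D(\rI)=\emptyset] = \binom{j-s}{|W|}\Big/\binom{j}{|W|} \le (1-s/j)^{|W|} \le e^{-|W|/100}.
\]
The set $\rW$ is determined by the labels that $h_{S(\rI)}\in\Hyp$ gives to $(x_i)_{i\in H}$. By the Sauer--Shelah lemma, it takes at most $(e|H|/d)^d$ values. Jensen's inequality now yields
\[
e^{|H|/3200} \le \E\big[e^{|\rW|/100}\big] = \sum_W \Pr[\rW=W]\,e^{|W|/100} \le (e|H|/d)^d.
\]
With $u=|H|/d$, this says $u/(1+\ln u)\le 3200$. The left hand side is increasing for $u\ge1$, and at $u=40000$ it is more than $40000/12>3200$. Hence $|H|\le 40000\,d$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}
We have derived the optimality of bagging from two deterministic facts about deleting one training sample. The concept class and the consistency of ERM enter only through property (B). The proof of Lemma~\ref{lem:moment} applies to any $[0,1]$-valued loss satisfying (A) and (B). So whenever (A) holds, a leave-one-out bound gives a high probability bound for the predictor trained on the whole training set. Property (A) holds for any convex loss of an average over all sub-samples of a fixed size, and it may be useful in other settings where one currently votes over prefixes.

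We have kept Larsen's condition on $t$ and have not optimized the constants. Our $a=3\cdot10^6$ compares with a value above $10^{21}$ obtained by following the equally unoptimized constants in~\cite{larsen}. Most of our loss occurs in property (B), where one estimate covers the whole range $1/100\le s/j\le 7/8$. It would be interesting to know the true constant for the standard choice $n=m$.

\appendix

\section{Deferred Proof}
\begin{proof}[Proof of Lemma~\ref{lem:typical}]
A uniform $\rI\in[m]^n$ omits a given index with probability $p=(1-1/m)^n$. Since $m\ge10^5$ and $0.02m\le n\le m$, we have $0.36\le p\le e^{-0.02}\le 0.981$. So $\E[\rs]=(1-p)m$ lies in $[0.019m,\,0.64m]$. Two given indices are both omitted with probability $(1-2/m)^n\le p^2$. Thus $m-\rs$ is a sum of $m$ indicators with non-positive covariances, and its variance is at most $mp(1-p) \le m/4$. If $\rs$ is not typical, then $|\rs-\E[\rs]|\ge 0.009m$. By Chebyshev's inequality, this has probability at most $(m/4)/(0.009m)^2 \le 3100/m\le 1/30$.
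\end{proof}

\end{document}
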